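\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\cO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title[Minimal times for age-size structured populations]
{Null Controllability of Age-Size Structured Populations: the Minimal Time for Generic Birth Kernels and for a Class of Threshold Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a linear population model with age, size and spatial diffusion, controlled from an open set of positions and a rectangle of ages and sizes. For continuous nonnegative birth kernels vanishing below a given age, we find the necessary and sufficient condition on the rectangle for null controllability to hold for every kernel, and the optimal time threshold. This removes a hypothesis from a theorem of Simpor\'e and lowers its control time whenever that time is not optimal. For a Baire-generic kernel our time is the minimal one, and if the condition fails the system is not null controllable in any time. We then treat kernels of finite rank whose net fertility, or one of its derivatives, has a nondegenerate jump inside the control rectangle and no worse singularity elsewhere. For these kernels no further condition on the rectangle is needed, and the minimal time is that of the model without births.
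\end{abstract}

\maketitle

\begin{center}
Keywords: population dynamics, null controllability, minimal time.\smallbreak
AMS subject classifications: 93B05, 93B03, 92D25.
\end{center}

\section*{Introduction}

Population models structured by age go back to Sharpe, Lotka and McKendrick. Size and spatial position were added later, since individuals of the same age may differ widely in fertility and mortality; see Webb \cite{W}. The controllability of such models has been studied in \cite{AA,FY,HMT,HT,MTZ1,MTZ2,SB}. For the model with age, size, diffusion and a random size at birth, Simpor\'e \cite{S} gave sufficient conditions on the control region, together with a sufficient control time. We ask which of these conditions are needed, and how small the time can be.

The paper has three parts. The first determines the optimal condition and time for the class of kernels considered in \cite{S}, and shows that they are exact for a generic kernel of that class. The second treats finite rank kernels with a nondegenerate fertility threshold inside the control region, for which the control can cancel the births. The third is an appendix containing the proofs of three lemmas.

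\section{The model with a general probabilistic birth kernel}

\subsection{Model, assumptions and notation}

Let $\Omega\subset\R^n$ be a smooth bounded connected open set, and let $\omega\subset\Omega$ be open and nonempty. Let $L=\operatorname{div}(\Sigma\nabla\,\cdot)$, where the matrix $\Sigma\in C^2(\overline\Omega)$ is symmetric and uniformly positive definite, and let $\partial_\nu$ be the conormal derivative. Fix $0\le a_1<a_2\le A$ and $0\le s_1<s_2\le S$, and put $Q_1=\omega\times(a_1,a_2)\times(s_1,s_2)$. The density $y(x,a,s,t)$ of individuals with position $x\in\Omega$, age $a\in(0,A)$ and size $s\in(0,S)$ solves
\begin{equation}\label{sys}
\left\{\begin{aligned}
&\partial_ty+\partial_ay+\partial_s(g(s)y)-Ly+(\mu_1(a)+\mu_2(s))y=\one_{Q_1}u,\\
&\partial_\nu y=0\ \text{ on }\partial\Omega,\qquad y(x,a,0,t)=0,\qquad y(x,a,s,0)=y_0(x,a,s),\\
&y(x,0,s,t)=\int_0^A\!\!\int_0^S\beta(a,\hat s,s)\,y(x,a,\hat s,t)\,d\hat s\,da .
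\end{aligned}\right.
\end{equation}
The hypotheses of \cite{S} are the following, for a fixed $\hat a\in(0,A)$.
\begin{itemize}
\item[(H1)] $\mu_1\ge0$, $\mu_1\in L^1_{\rm loc}([0,A))$ and $\int_0^A\mu_1=+\infty$.
\item[(H2)] $\mu_2\ge0$, $\mu_2\in L^1_{\rm loc}([0,S))$ and $\int_0^S\mu_2=+\infty$.
\item[(H3)] $g\ge0$ is Lipschitz on $[0,S]$ and $1/g$ is integrable.
\item[(H4)] $\beta$ is continuous and nonnegative on $[0,A]\times[0,S]^2$.
\item[(H5)] $\beta(a,\cdot,\cdot)=0$ for $a<\hat a$.
\end{itemize}
Note that (H3) forces $\min g>0$. We set
\[
G(s)=\int_0^s\frac{ds'}{g(s')},\qquad R=G(S),\qquad S_1^*=G(s_1),\qquad S_2^*=R-G(s_2).
\]
As in \cite{S}, we assume throughout that $R>\hat a$; otherwise no newborn ever reproduces. We denote by $\cK$ the set of kernels satisfying (H4) and (H5). It is a complete metric space for the uniform distance.

System \eqref{sys} is \emph{null controllable in time $T$} if for every $y_0\in L^2$ there is $u\in L^2(Q_1\times(0,T))$ such that $y(T)=0$. This property persists for larger times. We write $T_{\min}(\beta)\in[0,+\infty]$ for the infimum of such times. Three explicit times will appear:
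\begin{gather*}
T_1=\max\{a_1+S_2^*,\,S_1^*\},\qquad
T_2=\max\big\{S_2^*,\ \min\{A-a_2+S_1^*,\,R\}\big\},\\
T_\flat=\min\big\{A,\ R,\ \max\{a_1+S_2^*,\ A-a_2+S_1^*\}\big\}.
\end{gather*}
The relevant geometric condition is
\begin{equation}\label{G}\tag{G}
a_1+S_2^*<\hat a\qquad\text{and}\qquad S_1^*<\min\{a_2,\hat a\}.
\end{equation}

\subsection{Main results}

\begin{theorem}\label{thA}
Assume (H1)--(H3) and \eqref{G}. Let $\beta$ be a bounded measurable kernel satisfying (H5). Then \eqref{sys} is null controllable in every time $T>T_1+T_2$.
\end{theorem}

\begin{theorem}\label{thB}
Assume (H1)--(H3) and $R>\hat a$, and fix $a_1,a_2,s_1,s_2$. There is a dense $G_\delta$ subset of $\cK$, independent of $\Omega$, $\omega$ and $L$, on which
\[
T_{\min}(\beta)=\begin{cases}T_1+T_2&\text{if \eqref{G} holds},\\ +\infty&\text{if \eqref{G} fails.}\end{cases}
\]
In particular, \eqref{G} is necessary and sufficient for every $\beta\in\cK$ to give a system that is null controllable in some time.
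\end{theorem}

\subsection{Comments}

\textbf{Meaning of the condition and of the times.}
Condition \eqref{G} says that, strictly before age $\hat a$, each newborn either enters the controlled range of ages and sizes or reaches the maximal size. Under \eqref{G}, a newborn can avoid that range for at most $T_1$ units of time. An individual present at $t=0$ which avoids it can give birth until time $T_2$ at the latest. The time $T_\flat$ is the longest time during which any individual can avoid it.

\smallbreak
\textbf{Comparison with the main theorem of \cite{S}.}
That theorem assumes (H1)--(H5), \eqref{G} and the further inequality $S_2^*<a_2-a_1$. It gives null controllability for
\[
T>A-a_2+\max\{S_1^*,S_2^*\}+T_1 .
\]
Theorem \ref{thA} drops the further inequality, so the age window may be arbitrarily narrow for a fixed $S_2^*>0$. Our time is strictly smaller if $a_2<A$ and $S_2^*>S_1^*$, and also if $A-a_2+S_1^*>R$. In all other cases the two times agree, and Theorem \ref{thB} shows that they are optimal. For instance, take $g=1$, $A=S=10$, $\hat a=5$, $(a_1,a_2)=(1,7)$ and $(s_1,s_2)=(0,7)$. The time of \cite{S} is $10$, while $T_1+T_2=7$. For the kernels of Section \ref{part2} the minimal time is $T_\flat=4$.

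\smallbreak
\textbf{Related works.}
For the diffusive model without size, Ainseba and Ani\c ta \cite{AA} proved local controllability, and Hegoburu and Tucsnak \cite{HT} proved null controllability, with controls acting at all ages. Maity, Tucsnak and Zuazua \cite{MTZ1} localized the control in age, for $a_1<\hat a$ and $T>a_1+A-a_2$, and gave an abstract version in \cite{MTZ2}. Fragnelli and Yamamoto \cite{FY} treated a degenerate model with size by Carleman estimates. Simpor\'e and Biccari \cite{SB} treated \eqref{sys} with $g=1$, under conditions stronger than those of \cite{S}.

Without diffusion and size, controls were constructed directly by Hegoburu, Magal and Tucsnak \cite{HMT}. In that setting Olive \cite{O} recently showed, for an arbitrary age band, that the transport time is the minimal time whenever the Fattorini--Hautus test holds. The question of the range of the minimal time over a class of couplings was studied for hyperbolic systems by Hu and Olive \cite{HO}.

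\subsubsection{What is new}
The idea of using the controllability of the heat equation along characteristics is taken from \cite{MTZ1,MTZ2,S}, where it appears in dual form. The reading of the control time as the sum of two lifetimes is given heuristically in \cite{S}. Our contributions are:
\begin{itemize}
\item the optimal condition and time for the class $\cK$;
\item matching negative results for generic kernels, which include the equality cases in \eqref{G};
\item a way to cancel births in all of $\Omega$ by a control acting only in $\omega$, for the kernels of Section \ref{part2}.
\end{itemize}

\subsubsection{Sketch of the proofs and outline}
We work on the direct system, written along characteristics in Section \ref{char}. In Section \ref{pfA} we prove Theorem \ref{thA} by driving each cohort to zero when it crosses the control region. In Section \ref{pfB} we prove Theorem \ref{thB}. A small perturbation of the kernel encodes information about the parents in the size distribution of their offspring, and a control of prescribed cost cannot erase this information in time.

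\subsection{Solutions along characteristics}\label{char}

Put $r=G(s)$, $r_i=G(s_i)$, $z=gy$, $v=g\one_{Q_1}u$, and $k(a,\hat r,r)=g(s)\beta(a,\hat s,s)$. This change of variables is an isomorphism of the $L^2$ spaces. It identifies $\cK$ homeomorphically with the set of continuous kernels $k\ge0$ vanishing for $a<\hat a$. Let
\begin{gather*}
H=L^2(\Omega),\qquad D=(0,A)\times(0,R),\qquad \cO=(a_1,a_2)\times(r_1,r_2),\qquad \e=(1,1),\\
\pi(a,r)=\exp\Big(-\int_0^a\mu_1-\int_0^{G^{-1}(r)}\frac{\mu_2}{g}\Big).
\end{gather*}
The survival function $\pi$ is continuous on $\overline D$, positive on $[0,A)\times[0,R)$, and nonincreasing in each variable. The equation becomes
\[
(\partial_t+\partial_a+\partial_r-L)(z/\pi)=v/\pi .
\]
From now on a \emph{control} is an $L^2$ function $v$ vanishing outside $\omega\times\cO\times(0,T)$. The \emph{cohort} $p\in\R^2$ is the characteristic $t\mapsto p+t\e$. Statements about points and cohorts are understood almost everywhere.

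The operator $L$ with its boundary condition generates a contraction semigroup $e^{tL}$ on $H$, which preserves constants and mean values. For $P=(a,r)\in D$ and $\theta=\min\{t,a,r\}$, integration along cohorts gives
\begin{equation}\label{duh}
z(P,t)=\frac{\pi(P)}{\pi(P-\theta\e)}e^{\theta L}z^{\rm in}
+\int_0^\theta\frac{\pi(P)}{\pi(P-h\e)}e^{hL}v(P-h\e,t-h)\,dh .
\end{equation}
Here $z^{\rm in}$ is $z_0(P-t\e)$ if $\theta=t$, is $B(r-a,t-a)$ if $\theta=a$, and is $0$ if $\theta=r$. The birth rate $B$ must satisfy
\begin{equation}\label{birth}
B(\xi,t)=\int_Dk(P,\xi)\,z(P,t)\,dP,\qquad 0<\xi<R .
\end{equation}
For arbitrary $L^2$ data $(z_0,B,v)$, formula \eqref{duh} defines $z\in C([0,T];L^2(D;H))$, and
\[
\|z(t)\|\le\|z_0\|+\|B\|_{L^2((0,R)\times(0,t);H)}+\sqrt t\,\|v\|.
\]
For bounded $k$, \eqref{birth} is therefore a Volterra equation for $B$, with a unique solution obtained by iteration. The resulting $z$ is the usual semigroup solution \cite{W,SB}. By Gronwall's lemma, the solutions for two kernels in a bounded subset of $L^\infty$ satisfy
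\begin{equation}\label{lip}
\|z^{k}(T)-z^{k'}(T)\|\le C\|k-k'\|_\infty\big(\|z_0\|+\|v\|\big).
\end{equation}

The only controllability result that we import is the null controllability of the heat equation. Choosing the control of minimal norm gives it the following form.

\begin{proposition}[Fursikov and Imanuvilov \cite{FI}]\label{heat}
For every $\tau>0$ there is a bounded linear map $N_\tau:H\to L^2(0,\tau;L^2(\omega))$ such that, for every $\phi\in H$, the solution of $\zeta'=L\zeta+N_\tau\phi$, $\zeta(0)=\phi$, satisfies $\zeta(\tau)=0$. Here functions on $\omega$ are extended by zero to $\Omega$.
\end{proposition}

\subsection{Proof of Theorem \ref{thA}}\label{pfA}

\subsubsection{Preliminary results}
A segment $[P,P+\lambda\e]\subset\overline D$ has \emph{duration} $\lambda$. It is \emph{free} if it does not meet $\cO$. The next lemma is proved in the appendix.

\begin{lemma}\label{geo}
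\begin{enumerate}
\item[(a)] Every free segment has duration at most $T_\flat$. If $0<\lambda<T_\flat$, there is a nonempty open set $U\subset D$ such that $[P-\lambda\e,P]\subset D\setminus\cO$ for all $P\in U$.
\end{enumerate}
If \eqref{G} holds, then $T_\flat=\max\{T_1,T_2\}$, and moreover:
\begin{enumerate}
\item[(b)] A free segment starting at age $0$ has duration at most $T_1<\hat a$. If $0<\lambda<T_1$, there is a nonempty open interval $I\subset(0,R)$ such that $(a,\xi+a)\in D\setminus\cO$ for all $\xi\in I$ and $0<a\le\lambda$.
\item[(c)] A free segment ending at an age $\ge\hat a$ has duration at most $T_2$. If $0<\lambda<T_2$, the set $U$ in (a) can be taken inside $\{a>\hat a\}$.
\end{enumerate}
\end{lemma}

Let $0<T<T_\flat$, take $U$ from (a) with $\lambda=T$, and let $z_0\equiv1$. Then \eqref{duh} gives $z(P,T)=\pi(P)/\pi(P-T\e)>0$ on $U$, whatever the control. Hence
\begin{equation}\label{low}
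T_{\min}(\beta)\ge T_\flat\qquad\text{for every bounded kernel }\beta .
\end{equation}

For small $\tau>0$, we call the intervals $[j\tau,(j+1)\tau]$, $j=0,1,\dots$, \emph{steps}, and we put
\[
\cO'=(a_1+2\tau,a_2-2\tau)\times(r_1+2\tau,r_2-2\tau).
\]
The times $T_1,T_2,T_\flat$ of $\cO'$ exceed those of $\cO$ by at most $4\tau$. A cohort lying in $\cO'$ at time $t'$ lies in $\cO$ throughout $[t'-2\tau,t'+2\tau]$. This gives the following property.
\begin{itemize}
\item[(P)] Let $t_0\ge0$ be a multiple of $\tau$ and let $t\ge t_0+\tau$. A cohort that visits $\cO'$ during $[t_0,t]$ stays in $\cO$ during a whole step contained in $[t_0,t]$.
\end{itemize}

\subsubsection{Construction of the control}
Choose $\tau$ so small that $\cO'$ is nonempty and satisfies \eqref{G}, and that $T>T_1+T_2+8\tau$. We define $v$ and $z$ one step at a time. Suppose that $z(j\tau)$ is known. For each cohort $p$ that stays in $\cO$ during $[j\tau,(j+1)\tau]$, set on this step
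\[
v(p+t\e,t)=\frac{\pi(p+t\e)}{\pi(p+j\tau\e)}\,\big[N_\tau z(p+j\tau\e,j\tau)\big](t-j\tau).
\]
Set $v=0$ on the other cohorts. The norm of $v$ on the step is at most $\|N_\tau\|\,\|z(j\tau)\|$, so finitely many steps produce a control on $(0,T)$. By Proposition \ref{heat}, a treated cohort vanishes at the end of the step. By linearity of $N_\tau$, a cohort that vanishes at some time, or enters $D$ with value zero, remains zero.

Let $t\ge\tau$ and $z(P,t)\ne0$, where $P=(a,r)$. The cohort did not enter through $\{r=0\}$, so $\theta=\min\{t,a\}$. By (P), the segment $[P-\theta\e,P]$ misses $\cO'$. We apply Lemma \ref{geo} to $\cO'$.
\begin{enumerate}
\item If $a<t$, the segment starts at age $0$. Hence $a\le T_1+4\tau$ and $a<\hat a$.
\item If $a\ge t$, the segment has duration $t$. Hence $t\le\max\{T_1,T_2\}+4\tau$. If in addition $a\ge\hat a$, then $t\le T_2+4\tau$.
\end{enumerate}
For $t>T_2+4\tau$, it follows that $z(t)$ vanishes on $\{a\ge\hat a\}$, and so $B(\cdot,t)=0$ by (H5).

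At $t=T$, case (2) is impossible. In case (1) the cohort was born at time $T-a>T_2+4\tau$, hence with value zero, so this case is impossible too. Therefore $z(T)=0$. \qed

\subsection{Proof of Theorem \ref{thB}}\label{pfB}

\subsubsection{Preliminary results}
The mean value over $\Omega$ of a solution solves the \emph{scalar system}, that is, \eqref{duh}--\eqref{birth} with $H=\R$, $L=0$ and $v\in L^2(\cO\times(0,T))$. Thus null controllability of \eqref{sys} in time $T$ implies that of the scalar system.

Let $\cF_{T,M}$ be the set of $k\in\cK$ for which every scalar datum $z_0$ can be driven to zero at time $T$ with $\|v\|\le M\|z_0\|$. By the closed graph theorem applied to the control of minimal norm, a kernel that is null controllable in time $T$ belongs to $\cF_{T,M}$ for some integer $M$.

Each $\cF_{T,M}$ is closed. Indeed, let $k_j\to k$ with $k_j\in\cF_{T,M}$, and let $v_j$ be corresponding controls for a given $z_0$. By \eqref{lip}, a weak limit point of $(v_j)$ is a null control for $k$, and it obeys the same bound.

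\begin{proposition}\label{nowhere}
Let $T,M>0$. If \eqref{G} holds and $T<T_1+T_2$, or if \eqref{G} fails, then $\cF_{T,M}$ has empty interior in $\cK$.
\end{proposition}

Remove from $\cK$ all these sets $\cF_{T,M}$ with $T$ rational and $M$ an integer. By Baire's theorem a dense $G_\delta$ set remains. Together with Theorem \ref{thA}, this proves Theorem \ref{thB}. It remains to prove the proposition.

Write $\Pi(a,\xi)=\pi(a,\xi+a)/\pi(0,\xi)\le1$. The next lemma is proved in the appendix.

\begin{lemma}\label{test}
Suppose that \eqref{G} fails. There is $\xi_0\in\{0,R-\hat a\}$ with the following property. For all $\delta,\gamma>0$ there are $\eta>0$ and continuous functions $\varphi,\sigma$, compactly supported in $\{\xi\in(0,R-\hat a):|\xi-\xi_0|<\delta\}$, such that $(\hat a+\eta,\xi+\hat a+\eta)\in D$ for $\xi\in\supp\varphi$, and
\[
0\le\sigma\le1,\quad\int\varphi=0,\quad\int\varphi\sigma=1,\quad
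\int\!\!\int_0^{\hat a+\eta}\frac{\varphi(\xi)^2}{\Pi(a,\xi)^2}\,\one_\cO(a,\xi+a)\,da\,d\xi\le\gamma^2 .
\]
\end{lemma}

\subsubsection{Proof of Proposition \ref{nowhere}}
Fix $k\in\cK$ and $\eps>0$. We construct $k_1\in\cK\setminus\cF_{T,M}$ with $\|k_1-k\|_\infty\le2\eps$.

Given $\xi_0\in[0,R]$, let $0\le\phi\le1$ be a continuous cutoff equal to $1$ near $\xi_0$, and put
\begin{equation}\label{flat}
k_0(P,\xi)=(1-\phi(\xi))k(P,\xi)+\phi(\xi)k(P,\xi_0).
\end{equation}
Then $k_0\in\cK$, and $k_0$ is independent of $\xi$ near $\xi_0$. We take the support of $\phi$ so small that $\|k_0-k\|_\infty\le\eps$.

\smallbreak
\textbf{Case 1: \eqref{G} holds and $T<T_1+T_2$.}
If $T_1=0$ or $T_2=0$, then $T<T_\flat$, and $\cF_{T,M}$ is empty by the proof of \eqref{low}. Otherwise choose $0<\lambda_i<T_i$ with $T<\lambda_1+\lambda_2$. Take $I$ from Lemma \ref{geo}(b) with $\lambda=\lambda_1$, and $U$ from Lemma \ref{geo}(c) with $\lambda=\lambda_2$. Use \eqref{flat} with some $\xi_0\in I$, and shrink $I$ so that $k_0$ is independent of $\xi\in I$.

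Let $c\in C_c(U)$ and $\sigma\in C_c(I)$ be nonzero, with values in $[0,1]$, and set
\[
k_1(P,\xi)=k_0(P,\xi)+\eps\,c(P)\sigma(\xi).
\]
Then $k_1\in\cK$. Let $\varphi$ be $\sigma$ minus its mean over $I$, so that $\int_I\varphi=0$ and $\int_I\varphi\sigma>0$. Take $z_0\equiv1$ and any control. For $0<t<\min\{\lambda_2,T\}$, formulas \eqref{duh} and \eqref{birth} give
\[
\int_I\varphi(\xi)B(\xi,t)\,d\xi=\eps\Big(\int_I\varphi\sigma\Big)\int_Uc(P)\frac{\pi(P)}{\pi(P-t\e)}\,dP>0 .
\]
On the other hand, $z(a,\xi+a,T)=\Pi(a,\xi)B(\xi,T-a)$ for $\xi\in I$ and $0<a<\min\{\lambda_1,T\}$. So $z(T)=0$ would force $B=0$ on $I\times(\max\{T-\lambda_1,0\},T)$. The two time intervals overlap, because $T<\lambda_1+\lambda_2$. Hence $z(T)\ne0$, and $k_1\notin\cF_{T,M}$.

\smallbreak
\textbf{Case 2: \eqref{G} fails.}

\emph{Step 1: the kernel.}
Take $\xi_0$ from Lemma \ref{test} and $k_0$ from \eqref{flat}. Fix an integer $N$ and a number $\gamma>0$ such that
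\[
(N-1)\hat a\ge T,\qquad N\gamma M\sqrt{TAR}<\hat a .
\]
We make the following choices successively for $i=0,\dots,N$. Put $E_i=\eps_0\cdots\eps_{i-1}$, with $E_0=1$. Apply Lemma \ref{test} with $\gamma E_i$ in place of $\gamma$ to obtain $\eta_i,\varphi_i,\sigma_i$. Take $\delta$ so small that $\varphi_i$ and $\sigma_i$ are supported in the interval where $k_0$ is independent of $\xi$, and away from the supports of all the earlier $\varphi_j,\sigma_j$. This is possible because those supports do not contain $\xi_0$. Then choose $\chi_i\in C_c(\hat a,\hat a+\eta_i)$, nonnegative with integral $1$, and define
\[
c_i(a,\xi+a)=\frac{\chi_i(a)\varphi_i(\xi)}{\Pi(a,\xi)},\qquad \eps_i=\frac{\eps}{2N\|c_i\|_\infty}.
\]
Each $c_i$ is continuous, with compact support in $D\cap\{a>\hat a\}$. Therefore
\[
k_1(P,\xi)=k_0(P,\xi)+\sum_{i=0}^{N-1}\eps_i\big(|c_i(P)|+c_i(P)\sigma_{i+1}(\xi)\big)
\]
belongs to $\cK$, and $\|k_1-k_0\|_\infty\le\eps$. Since $\int\varphi_i=0$ and $\int\varphi_i\sigma_j=\delta_{ij}$, we have
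\begin{equation}\label{mom}
\int\varphi_0(\xi)k_1(P,\xi)\,d\xi=0,\qquad
\int\varphi_{i+1}(\xi)k_1(P,\xi)\,d\xi=\eps_ic_i(P)\quad(0\le i<N).
\end{equation}

\emph{Step 2: a recursion between generations.}
Let $z_0(a,\xi+a)=\sigma_0(\xi)\Pi(a,\xi)$ for $a<\hat a$ and $0<\xi<R-\hat a$, and let $z_0=0$ elsewhere. Then $\|z_0\|\le\sqrt{AR}$. Suppose that $k_1\in\cF_{T,M}$, and let $v$ be a null control for $z_0$ with $\|v\|\le M\sqrt{AR}$.

Extend $z$, $v$ and $B$ by zero for $t>T$; they still solve the system. For $t<0$ put $v=0$ and $B(\xi,t)=\sigma_0(\xi)\one_{(-\hat a,0)}(t)$. For all $t>0$ and $\xi>0$, formula \eqref{duh} now reads
\begin{equation}\label{ext}
\frac{z(a,\xi+a,t)}{\Pi(a,\xi)}=B(\xi,t-a)+\int_0^a\frac{v(\alpha,\xi+\alpha,t-a+\alpha)}{\Pi(\alpha,\xi)}\,d\alpha .
\end{equation}
Define $B_i(t)=\int\varphi_i(\xi)B(\xi,t)\,d\xi$ for $t\in\R$. By \eqref{birth}, \eqref{mom} and \eqref{ext},
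\begin{equation}\label{rec}
B_0=\one_{(-\hat a,0)},\qquad B_{i+1}=\eps_i(\chi_i*B_i+q_i)\quad(0\le i<N),
\end{equation}
where
\[
q_i(t)=\int\chi_i(a)\int\varphi_i(\xi)\int_0^a\frac{v(\alpha,\xi+\alpha,t-a+\alpha)}{\Pi(\alpha,\xi)}\,d\alpha\,d\xi\,da .
\]
The recursion in \eqref{rec} also holds for $t<0$, where both of its sides vanish. Fubini's theorem, the Cauchy--Schwarz inequality and Lemma \ref{test} give
\[
\|q_i\|_{L^1(\R)}\le\gamma E_i\sqrt T\,\|v\| .
\]

\emph{Step 3: contradiction.}
Divide the recursion by $E_{i+1}=\eps_iE_i$ and iterate. Convolution with $\chi_i$ does not increase the $L^1$ norm, so
\[
\big\|E_N^{-1}B_N-\chi_{N-1}*\dots*\chi_0*B_0\big\|_{L^1(\R)}\le N\gamma\sqrt T\,\|v\|<\hat a .
\]
The convolution has integral $\hat a$ and is supported in $[(N-1)\hat a,\infty)\subset[T,\infty)$, where $B_N=0$. The left-hand side is therefore at least $\hat a$. This contradiction shows that $k_1\notin\cF_{T,M}$. \qed

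\section{The model with a fertility threshold}\label{part2}

\subsection{Description of the kernels}

We now consider kernels of finite rank,
\begin{equation}\label{rank}
\beta(a,\hat s,s)=\sum_{i=1}^d\beta_i(a,\hat s)\varrho_i(s),
\end{equation}
where $\beta_i$ and $\varrho_i$ are bounded and measurable, and $\beta_i=0$ for $a<\hat a$. The case $d=1$ means that the size distribution of the newborns does not depend on the parent. In the variables of Section \ref{char}, we have $k(P,\xi)=\rho(\xi)\cdot b(P)$, where $b_i(a,G(s))=\beta_i(a,s)$ and $\rho_i(G(s))=g(s)\varrho_i(s)$.

The \emph{net fertility} is $F=\pi b:D\to\R^d$, extended by zero to $\R^2$. Its restriction to the line $r-a=\xi$ is $F_\xi(r)=F(r-\xi,r)$. We assume the following for some integer $m\ge0$.
\begin{itemize}
\item[(H6)] For each $\xi$, the distributional derivative $F_\xi^{(m+1)}$ on $(0,\infty)$ is a finite measure, and its total variation is bounded independently of $\xi$.
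\item[(H7)] There are an open interval $I\neq\emptyset$, a continuous function $r_*$ on $I$, and $\ell>0$, such that for $\xi\in I$ and $|r-r_*(\xi)|<2\ell$ we have $(r-\xi,r)\in\cO$ and
\[
F_\xi^{(m+1)}=c(\xi)\,\delta_{r_*(\xi)}+\gamma(\xi,r)\,dr .
\]
Here $c$ and $\gamma$ are bounded and measurable, and the components $c_1,\dots,c_d$ are linearly independent in $L^2(I)$.
\end{itemize}
Thus the $m$-th derivative of $F$ along characteristics jumps across a piece of curve in $\cO$, and $F$ has no worse singularity elsewhere. For $d=1$, independence only means that $c$ is not the zero function.

\subsection{Main result and comments}

\begin{theorem}\label{thC}
Assume (H1)--(H3), and let $\beta$ satisfy \eqref{rank}, (H6) and (H7). Then $T_{\min}(\beta)=T_\flat$, whether or not \eqref{G} holds.
\end{theorem}

By \eqref{low}, no kernel has a smaller minimal time. None of the inequalities imposed on the control rectangle in \cite{S} is required. This includes $a_1<\hat a$, on which the proofs in \cite{MTZ1,S,SB} rely.

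\begin{remark}
Here are two examples, with $d=1$ and $\hat a<a_*<A$.
\begin{enumerate}
\item Let $\beta=\one_{\{a>a_*\}}\varrho(s)$ with $a_1<a_*<a_2$, and let $\mu_1,\mu_2$ be locally bounded. Then (H6) and (H7) hold with $m=0$; for (H6), note that $\pi$ is monotone along characteristics.
\item Let $g=1$, $\mu_1=(A-a)^{-1}$, $\mu_2=(S-s)^{-1}$ and
\[
\beta=\min\{(a-\hat a)_+,\,a_*-\hat a\}\,\varrho(s),
\]
with $\varrho\ge0$ continuous. Then $\beta\in\cK$, and each $F_\xi$ is continuous and piecewise polynomial on $(0,\infty)$. Both hypotheses hold with $m=1$ as soon as $(a_1,a_2)$ contains $\hat a$ or $a_*$, for any size interval.
\end{enumerate}
\end{remark}

\begin{remark}
Suppose that $\pi\in C^2(\overline D)$ and $a_2>\hat a$. Then $T_{\min}=T_\flat$ on a dense subset of $\cK$. Indeed, by a partition of unity in $\xi$ and smoothing, any $k\in\cK$ is a uniform limit of finite sums $\sum b_i(P)\rho_i(\xi)$, with $\rho_i\ge0$ continuous and $b_i\ge0$ smooth on $\overline D$ and zero for $a\le\hat a$. Fix $a_*\in(\max\{a_1,\hat a\},a_2)$ and add $\eps(a-a_*)_+r^i$ to $b_i$. Since $\pi$ vanishes for $a=A$ and for $r=R$, (H6) holds with $m=1$. The jumps $\eps\pi(a_*,r)r^i$ are linearly independent, so (H7) holds.
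\end{remark}

The theorem also applies to the model without size,
\begin{equation}\label{LM}
\partial_tY+\partial_aY-LY+\mu_1Y=\one_{\omega\times(a_1,a_2)}u,\qquad
\partial_\nu Y=0,\qquad Y|_{a=0}=\int_0^A\beta_0(a)Y\,da .
\end{equation}
For the fertilities below, it replaces the time $a_1+A-a_2$ of \cite{MTZ1} by the exact one, without assuming $a_1<\hat a$.

\begin{corollary}\label{cor}
Assume (H1). Let $\beta_0$ be bounded, measurable and zero on $(0,\hat a)$. Let $F_0(a)=\beta_0(a)\exp(-\int_0^a\mu_1)$, extended by zero to $\R$. Suppose that, for some $m\ge0$, $F_0^{(m+1)}$ is a finite measure which, near some $a_*\in(a_1,a_2)$, is the sum of a nonzero multiple of $\delta_{a_*}$ and a bounded function. Then the minimal null control time of \eqref{LM} is $\max\{a_1,A-a_2\}$.
\end{corollary}

\subsection{Cancellation of births}

We create inside $\cO$ an auxiliary population, of either sign, whose offspring cancel those of the other individuals. The difficulty is that a control acting in $\omega$ needs time to create and to remove this population, which reproduces in the meantime. The threshold lets us choose its age-size profile so that its total offspring is zero during both of these phases.

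The profile is provided by the next lemma, proved in the appendix. For $w\in L^2(\R^2;H)$ we write
\[
(\Lambda w)(t)=\int_{\R^2}F(p+t\e)\,w(p)\,dp\in H^d .
\]
We denote Sobolev spaces by $W^{m+1,2}$.

\begin{lemma}\label{conv}
\begin{enumerate}
\item[(a)] Assume (H6). If $w\in L^2(\R^2;H)$ vanishes outside a bounded subset of $D\cup\{r>a\}$, then $\Lambda w\in W^{m+1,2}(0,T;H^d)$.
\item[(b)] Assume (H7). There is $\ell_0>0$ with the following property. For all $t_0\in\R$ and $f\in W^{m+1,2}(\R;H^d)$, there is $w\in L^2(\R^2;H)$ such that $\Lambda w=f$ on $[t_0-\ell_0,t_0+\ell_0]$, and every cohort $p$ with $w(p)\ne0$ stays in $\cO$ during this interval.
\end{enumerate}
\end{lemma}

A \emph{controlled flow} is a bounded linear map $\Psi:H\to C([0,T];H)$, together with a bounded linear map $V:H\to L^2(0,T;L^2(\omega))$, such that $\zeta(t)=\Psi(t)\phi$ is a mild solution of $\zeta'=L\zeta+V\phi$ for every $\phi\in H$. Controlled flows form a vector space, which contains $e^{tL}$ with $V=0$. We let $\Psi(t)$ act on $H^d$ componentwise.

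Given $\tau>0$ and $t_0\in[0,T-\tau]$, we define the \emph{stopped flow} $\Psi^{[t_0]}$. It agrees with $\Psi$ up to time $t_0$, and it is driven by $N_\tau\Psi(t_0)$ on $[t_0,t_0+\tau]$. After that time, the flow and its control are zero.

The \emph{packet} associated with a controlled flow $\Psi$ and a profile $w\in L^2(\R^2;H)$ is the pair
\[
z(P,t)=\pi(P)\Psi(t)w(P-t\e),\qquad v(P,t)=\pi(P)\big[Vw(P-t\e)\big](t),\qquad P\in D .
\]
By Fubini's theorem, $\|v\|_{L^2}\le\|V\|\,\|w\|_{L^2}$. Along each cohort, $z/\pi$ solves the heat equation with source $v/\pi$, as \eqref{duh} requires. The same operator $\Psi(t)$ acts on all cohorts, and hence
\begin{equation}\label{out}
\int_Db(P)z(P,t)\,dP=\Psi(t)(\Lambda w)(t).
\end{equation}

\begin{proposition}\label{cancel}
Assume (H7). Let $\Psi$ be a controlled flow, and let $f\in W^{m+1,2}(0,T;H^d)$ have compact support in $(0,T)$. There is a control $v$ such that the function $z$ given by \eqref{duh} with $z_0=0$ and $B=0$ satisfies
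\[
z(T)=0,\qquad \int_Db(P)z(P,t)\,dP=\Psi(t)f(t)\quad(0\le t\le T).
\]
\end{proposition}

\begin{proof}
Extend $f$ by zero. Choose $\tau>0$ with $2\tau\le\ell_0$ and $3\tau<\operatorname{dist}(\supp f,\{0,T\})$. By linearity and a finite smooth partition of unity, we may assume that $\supp f\subset[t_0-\tau,t_0+\tau]$, where $J=[t_0-2\tau,t_0+2\tau]\subset(0,T)$. The controlled flow
\[
\widetilde\Psi=\Psi^{[t_0+\tau]}-\Psi^{[t_0-2\tau]}
\]
and its control vanish outside $J$, and $\widetilde\Psi=\Psi$ on $[t_0-\tau,t_0+\tau]$.

Take $w$ from Lemma \ref{conv}(b), and let $(z,v)$ be the packet associated with $\widetilde\Psi$ and $w$. Its cohorts lie in $\cO$ during $J$, and they carry the value zero before and after $J$. So $v$ is a control, the initial and inflow values of $z$ are zero, and $z(T)=0$.

By \eqref{out}, $\int_Dbz\,dP=\widetilde\Psi\,\Lambda w$. This equals $\widetilde\Psi f$, because $\Lambda w=f$ on $J$ and $\widetilde\Psi=0$ elsewhere. Finally $\widetilde\Psi f=\Psi f$, because $\widetilde\Psi=\Psi$ on $\supp f$.
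\end{proof}

\subsection{Proof of Theorem \ref{thC}}

By \eqref{low}, it suffices to control a given $z_0$ in a given time $T>T_\flat$. Choose $\tau>0$ such that $2\tau<\hat a$, $\cO'\ne\emptyset$ and $T>T_\flat+7\tau$.

\smallbreak
\textbf{Step 1: we prescribe the birth rate.}
Let $\chi$ be smooth, equal to $1$ on $[0,\tau]$ and to $0$ on $[2\tau,\infty)$. Put
\[
f^0(t)=\int_DF(p+t\e)\frac{z_0(p)}{\pi(p)}\,dp,\qquad
B(\xi,t)=\chi(t)\,\rho(\xi)\cdot e^{tL}f^0(t).
\]
The function $f^0$ is bounded, since $|F(p+t\e)|\le\|b\|_\infty\pi(p)$. We shall find a control for which the function $z$ given by \eqref{duh}, with these $z_0$ and $B$, satisfies
\begin{equation}\label{goal}
z(T)=0,\qquad\int_Db(P)z(P,t)\,dP=\chi(t)e^{tL}f^0(t).
\end{equation}
The second identity implies \eqref{birth}. So $z$ will be the solution of the system, and the theorem will follow.

Define $w=z_0/\pi$ on $D$, and
\[
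w(-t,\xi-t)=\frac{\chi(t)\,\rho(\xi)\cdot f^0(t)}{\pi(0,\xi)}\qquad(0<t<2\tau,\ 0<\xi<R),
\]
and $w=0$ elsewhere. With $v=0$, formula \eqref{duh} gives the function $\pi(P)e^{tL}w(P-t\e)$.

Let $E$ be the set of cohorts with $w(p)\neq0$ that spend more than $\tau$ units of time in $D$ after $t=0$. They start from points with $a\le A-\tau$ and $r\le R-\tau$, where $\pi$ is bounded below. Hence $w\one_E\in L^2$.

Any other cohort with $w(p)\ne0$ either leaves $D$ by time $\tau$, or is born before time $2\tau$ and leaves $D$ by age $\tau<\hat a$. Such a cohort has no offspring after time $\tau$, and it is absent after time $3\tau$.

\smallbreak
\textbf{Step 2: we remove the cohorts that cross $\cO$.}
For $j\ge2$ with $(j+1)\tau\le T$, let $E_j$ be the set of $p\in E$ for which $[j\tau,(j+1)\tau]$ is the first step after time $2\tau$ spent entirely in $\cO$. Let $E_0$ be the rest of $E$. Put $\Psi_0(t)=e^{tL}$ and $\Psi_j=\Psi_0^{[j\tau]}$.

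Let $v^1$ be the sum of the sources of the finitely many packets associated with $\Psi_j$ and $w\one_{E_j}$. It is a control, by the definition of $E_j$. Let $z^1$ be given by \eqref{duh} with data $(z_0,B,v^1)$. Then, while the cohort $p$ is in $D$,
\[
z^1(p+t\e,t)=\pi(p+t\e)\Psi_j(t)w(p)\qquad\text{if }p\in E_j,
\]
and the same formula holds with $\Psi_0$ if $p\notin E$.

Suppose that $t>3\tau$ and $z^1(p+t\e,t)\ne0$. Then $p\in E$, and by (P) the segment $[p+2\tau\e,p+t\e]\subset\overline D$ misses $\cO'$. Lemma \ref{geo}(a), applied to $\cO'$, gives $t-2\tau\le T_\flat+4\tau$. Thus
\begin{equation}\label{z1}
z^1(t)=0\qquad\text{for }t>T_\flat+6\tau .
\end{equation}

\smallbreak
\textbf{Step 3: we cancel the excess births.}
For $t\le2\tau$, no control has acted and no newborn is fertile. So $\int_Dbz^1\,dP=e^{tL}f^0(t)$ for these times. Since $\chi=0$ afterwards, for all $t\in[0,T]$ we have
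\[
\Delta(t):=\int_Dbz^1\,dP-\chi(t)e^{tL}f^0(t)=(1-\chi(t))\int_Dbz^1\,dP .
\]
Let $\tilde\chi$ be smooth, equal to $1$ on $[0,T_\flat+6\tau]$ and to $0$ near $T$. Only the cohorts in $E$ have offspring after time $\tau$. Hence \eqref{out} and \eqref{z1} give
\[
\Delta(t)=\sum_j\Psi_j(t)f_j(t),\qquad f_j=(1-\chi)\,\tilde\chi\,\Lambda(w\one_{E_j}).
\]
Each $f_j$ has compact support in $(0,T)$, and it belongs to $W^{m+1,2}$ by Lemma \ref{conv}(a).

Apply Proposition \ref{cancel} to each pair $(\Psi_j,-f_j)$ and add the results. We obtain a control $v^2$ such that the function $z^2$ given by \eqref{duh} with data $(0,0,v^2)$ satisfies $z^2(T)=0$ and $\int_Dbz^2\,dP=-\Delta$. Then $z=z^1+z^2$ is given by \eqref{duh} with data $(z_0,B,v^1+v^2)$, and it satisfies \eqref{goal}. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
Take $g=1$, $S=A+2$ and $(s_1,s_2)=(0,S)$. Let $\mu_2$ satisfy (H2) and vanish on $(0,A+1)$. Put
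\[
\beta(a,\hat s,s)=\beta_0(a)\one_{\{\hat s<a+1\}}\one_{(0,1)}(s).
\]
For $r>0$ we have $F_\xi(r)=F_0(r-\xi)$ if $\xi<1$, and $F_\xi(r)=0$ otherwise. So (H6) and (H7) hold, with $I=(0,1)$ and $r_*(\xi)=a_*+\xi$. Moreover $T_\flat=\max\{a_1,A-a_2\}$.

Given $Y_0$ and $T>T_\flat$, use Theorem \ref{thC} to drive $z_0=Y_0(a)\one_{\{0<r-a<1\}}$ to zero with a control $v$. Integrating \eqref{duh} and \eqref{birth} shows that $Y(a,t)=\int_0^{a+1}z(a,r,t)\,dr$ solves \eqref{LM} with datum $Y_0$ and control $\int_0^{a+1}v\,dr$. Clearly $Y(T)=0$.

If $T<T_\flat$ and $Y_0\equiv1$, then $Y(T)>0$ for $T<a<a_1$ and for $a_2+T<a<A$, whatever the control. At least one of these ranges is nonempty.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{geo}]
\textbf{Upper bounds.}
Consider a free segment on the line $r-a=\xi$. This line meets $\cO$ exactly when $r_1-a_2<\xi<r_2-a_1$. If $\xi\ge r_2-a_1$, then $a\le R-\xi\le a_1+S_2^*$ on the segment. If $\xi\le r_1-a_2$, then $a\ge-\xi\ge a_2-S_1^*$ on the segment.

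In the remaining case the segment lies before the point where the line enters $\cO$, or after the point where it leaves $\cO$. Then one of the inequalities $a\le a_1$, $r\le r_1$, $a\ge a_2$, $r\ge r_2$ holds on the whole segment.

So every free segment lies in one of the four sets
\[
\{a\le a_1+S_2^*\},\qquad\{a\ge a_2-S_1^*\},\qquad\{r\le r_1\},\qquad\{r\ge r_2\}.
\]
Its duration is then at most $a_1+S_2^*$, $A-a_2+S_1^*$, $S_1^*$ or $S_2^*$ respectively. It is also at most $\min\{A,R\}$. This gives the bound in (a).

Now assume \eqref{G}. A segment starting at age $0$ cannot lie in the second set, and a segment ending at an age $\ge\hat a$ cannot lie in the first. This gives the bounds in (b) and (c). Furthermore $T_1<\hat a<\min\{A,R\}$ and $A-a_2+S_1^*<A$, so
\[
T_\flat=\max\big\{a_1+S_2^*,\ \min\{A-a_2+S_1^*,R\}\big\}=\max\{T_1,T_2\}.
\]

\textbf{The sets $U$ and $I$.}
In (a) we have $\lambda<\min\{A,R\}$. If $\lambda<a_1+S_2^*$, take the points with $a$ slightly larger than $\lambda$ and $r$ slightly smaller than $R$. They satisfy $r-a>r_2-a_1$. If $\lambda<A-a_2+S_1^*$, take the points with $a$ slightly smaller than $A$ and $r$ slightly larger than $\lambda$. They satisfy $r-a<r_1-a_2$.

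For (c), the second choice works if $\lambda<\min\{A-a_2+S_1^*,R\}$. Otherwise $\lambda<S_2^*<A$, and we take the points of $D$ close to $(A,R)$. Their segments lie in $\{r>r_2\}$.

For (b), take $I=(r_2-a_1,R-\lambda)$ if $\lambda<a_1+S_2^*$; note that $r_2-a_1>R-\hat a>0$. Otherwise $\lambda<S_1^*$, and we take $I=(0,r_1-\lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{test}]
We first choose $\xi_0$ and $C$ such that
\begin{equation}\label{short}
\int_0^{\hat a+\eta}\Pi(a,\xi)^{-2}\one_\cO(a,\xi+a)\,da\le C(|\xi-\xi_0|+\eta)
\end{equation}
for all $\xi\in(0,R-\hat a)$ close to $\xi_0$ and all small $\eta>0$. The ages that contribute satisfy
\[
\max\{a_1,r_1-\xi\}<a<\min\{a_2,r_2-\xi,\hat a+\eta\}.
\]

If $a_1\ge\hat a$ or $r_1\ge\min\{a_2,\hat a\}$, take $\xi_0=0$. The interval above has length at most $\xi+\eta$. Since $\hat a<\min\{A,R\}$, the points $(a,\xi+a)$ stay in a compact set on which $\pi>0$.

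Otherwise, since \eqref{G} fails, we have $a_1<\hat a\le a_1+S_2^*$, and in particular $r_2<R$. Take $\xi_0=R-\hat a\ge r_2-a_1$. The interval has length at most $\xi_0-\xi$, and $\pi\ge\pi(\hat a+\eta,r_2)$ at the points concerned. As $\Pi(a,\xi)\ge\pi(a,\xi+a)$, this proves \eqref{short} in both cases.

The function $|\xi-\xi_0|^{-1}$ is not integrable at $\xi_0$. So for any $K>0$ there are continuous functions $0\le\phi_\pm\le1$, with disjoint compact supports in the prescribed set and in the range of validity of \eqref{short}, such that $\int\phi_\pm|\xi-\xi_0|^{-1}d\xi=K$. Put
\[
\varphi(\xi)=\frac{\phi_+(\xi)-\phi_-(\xi)}{K|\xi-\xi_0|}.
\]
Let $0\le\sigma\le1$ be continuous and compactly supported in the prescribed set, with $\sigma=1$ on $\supp\phi_+$ and $\sigma=0$ on $\supp\phi_-$. Then $\int\varphi=0$ and $\int\varphi\sigma=1$. By \eqref{short}, the double integral in the lemma is at most $2C/K+C\eta\int\varphi^2$.

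Choose first $K$ large, then $\eta$ small, so that this quantity is at most $\gamma^2$. Since $\supp\varphi$ is compact in $(0,R-\hat a)$, a small $\eta$ also ensures that $(\hat a+\eta,\xi+\hat a+\eta)\in D$ for $\xi\in\supp\varphi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{conv}]
\textbf{Part (a).}
Let $w_\xi(r)=w(r-\xi,r)$. Then $\Lambda w=\int f_\xi\,d\xi$, where $f_\xi(t)=\int F_\xi(r+t)w_\xi(r)\,dr$. Let $\nu_\xi$ be the measure in (H6).

If $\xi\le0$, then $w_\xi$ vanishes for $r\le0$, so for $t>0$ only the restriction of $F_\xi$ to $(0,\infty)$ is involved. If $\xi>0$, then $F_\xi$ vanishes on $(-\infty,\xi)$, so $F_\xi^{(m+1)}=\nu_\xi$ on the whole line. In both cases
\[
f_\xi^{(m+1)}(t)=\int w_\xi(r-t)\,d\nu_\xi(r)\qquad\text{on }(0,T).
\]
Young's inequality bounds $f_\xi$ and $f_\xi^{(m+1)}$ in $L^2(0,T;H^d)$ by $C\|w_\xi\|_{L^2}$, uniformly in $\xi$. Integration over the bounded range of $\xi$ gives the result.

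\smallbreak
\textbf{Part (b).}
Translating $w$ along $\e$, we may assume that $t_0=0$.

\emph{Step 1: reduction to one variable.}
Let $P_\xi=(r_*(\xi)-\xi,r_*(\xi))$. The map $(\xi,h)\mapsto P_\xi+h\e$ is injective and preserves Lebesgue measure. The matrix $\int_Icc^{\mathsf T}d\xi$ is invertible by (H7). So the bounded function $\psi=(\int_Icc^{\mathsf T})^{-1}c$ satisfies $\int_Ic\psi^{\mathsf T}=\mathrm{Id}$. We look for $w$ of the form
\[
w(P_\xi+h\e)=\psi(\xi)\cdot X(h)\quad(\xi\in I,\ |h|<\ell),\qquad X\in L^2(-\ell,\ell;H^d),
\]
with $w=0$ elsewhere. These cohorts lie in $\cO$ for $|t|\le\ell$. For such $t$,
\[
(\Lambda w)(t)=\int_{-\ell}^\ell\kappa(h+t)X(h)\,dh,\qquad\text{where }\ \kappa(h)=\int_IF(P_\xi+h\e)\psi(\xi)^{\mathsf T}d\xi .
\]
By (H7), $\kappa^{(m+1)}=\mathrm{Id}\,\delta_0+\Gamma$ on $(-2\ell,2\ell)$, with $\Gamma$ bounded. In particular $\kappa,\dots,\kappa^{(m)}$ are bounded functions.

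Let $\mathbf k(h)$ be the $(m+1)d\times d$ matrix obtained by stacking $\kappa(h),\dots,\kappa^{(m)}(h)$, and let $\mathbf f=(f(0),\dots,f^{(m)}(0))$. For $0<\ell_0<\ell$, the equation $\Lambda w=f$ on $[-\ell_0,\ell_0]$ is equivalent to the two conditions
\begin{gather}
\int_{-\ell}^\ell\mathbf k(h)X(h)\,dh=\mathbf f,\label{c1}\\
X(-t)+\int_{-\ell}^\ell\Gamma(h+t)X(h)\,dh=f^{(m+1)}(t)\qquad(|t|<\ell_0).\label{c2}
\end{gather}

\emph{Step 2: the matrix $\mathcal M=\int_{-\ell}^\ell\mathbf k\mathbf k^{\mathsf T}dh$ is invertible.}
Otherwise $\sum_{j\le m}q_j^{\mathsf T}\kappa^{(j)}=0$ on $(-\ell,\ell)$ for some vectors $q_j\in\R^d$, not all zero. Let $j_0$ be the largest index with $q_{j_0}\ne0$. Differentiating $m+1-j_0$ times shows that $q_{j_0}^{\mathsf T}\delta_0$ is a bounded function, which is absurd.

\emph{Step 3: solution.}
For $\phi\in L^2(-\ell_0,\ell_0;H^d)$, let $\check\phi(h)=\phi(-h)$, extended by zero, and put
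\[
X=\check\phi+\mathbf k^{\mathsf T}\mathcal M^{-1}\Big(\mathbf f-\int\mathbf k\check\phi\,dh\Big).
\]
Then \eqref{c1} holds for every $\phi$. Equation \eqref{c2} takes the form $\phi+\mathcal E\phi=\tilde f$, where $\tilde f\in L^2$ depends only on $f$ and $\mathcal E$ is linear.

Since $\mathbf k$ and $\Gamma$ are bounded, we have $\|\mathcal E\phi\|_{L^\infty}\le C\|\phi\|_{L^1}$, with $C$ independent of $\ell_0$ and $f$. The norm of $\mathcal E$ on $L^2(-\ell_0,\ell_0;H^d)$ is therefore at most $2C\ell_0$. We fix $\ell_0$ with $2C\ell_0<1$ and solve by a Neumann series.
\end{proof}

\section*{Conclusion}

Under (H1)--(H5), $R>\hat a$ and \eqref{G}, the minimal null control time of \eqref{sys} satisfies
\[
\max\{T_1,T_2\}\le T_{\min}(\beta)\le T_1+T_2 .
\]
The upper bound is attained by generic kernels. The lower bound is attained by the finite rank kernels satisfying (H6) and (H7). If \eqref{G} fails, a generic kernel is not null controllable in any time, while those finite rank kernels still have minimal time $T_\flat$.

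We make no claim at the critical time $T=T_{\min}(\beta)$, and we do not compute $T_{\min}$ for every individual kernel. Our controls are not required to keep the density nonnegative.

\begin{thebibliography}{99}

\bibitem{AA} B. Ainseba and S. Ani\c ta, \emph{Local exact controllability of the age-dependent population dynamics with diffusion}, Abstr. Appl. Anal. 6 (2001), 357--368.

\bibitem{FY} G. Fragnelli and M. Yamamoto, \emph{Carleman estimates and controllability for a degenerate structured population model}, Appl. Math. Optim. 84 (2021), 999--1044.

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{HMT} N. Hegoburu, P. Magal and M. Tucsnak, \emph{Controllability with positivity constraints of the Lotka--McKendrick system}, SIAM J. Control Optim. 56 (2018), 723--750.

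\bibitem{HT} N. Hegoburu and M. Tucsnak, \emph{Null controllability of the Lotka--McKendrick system with spatial diffusion}, Math. Control Relat. Fields 8 (2018), 707--720.

\bibitem{HO} L. Hu and G. Olive, \emph{Equivalent one-dimensional first-order linear hyperbolic systems and range of the minimal null control time with respect to the internal coupling matrix}, J. Differential Equations 336 (2022), 654--707.

\bibitem{MTZ1} D. Maity, M. Tucsnak and E. Zuazua, \emph{Controllability and positivity constraints in population dynamics with age structuring and diffusion}, J. Math. Pures Appl. 129 (2019), 153--179.

\bibitem{MTZ2} D. Maity, M. Tucsnak and E. Zuazua, \emph{Controllability of a class of infinite dimensional systems with age structure}, Control Cybernet. 48 (2019), no. 2.

\bibitem{O} G. Olive, \emph{Compactness-uniqueness method for null controllability}, arXiv:2611.14790 (2026).

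\bibitem{S} Y. Simpor\'e, \emph{Null controllability of size-age dependent population dynamics models}, arXiv:2408.05291 (2024).

\bibitem{SB} Y. Simpor\'e and U. Biccari, \emph{Controllability and positivity constraints in population dynamics with age, size structuring and diffusion}, arXiv:2209.04018 (2022).

\bibitem{W} G. F. Webb, \emph{Population models structured by age, size, and spatial position}, in Structured Population Models in Biology and Epidemiology, Lecture Notes in Math. 1936, Springer, 2008, 1--49.

\end{thebibliography}

\end{document}
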